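# Generic Ergodicity of Greedy Belief-Based Policies in Average-Reward POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a POMDP from a single trajectory is much easier when the policy that gathers the data has a stationary distribution. We ask when a belief-based policy has one. We study policies that compare Hölder functions of the belief with thresholds, a class that contains the greedy policies returned by planners. We first show that positive transitions, a revealing observation model and a minimum action probability are not enough: with two states and a smooth score, uncountably many thresholds can each give several stationary distributions. We then prove that this is rare in every POMDP with positive transitions. Along any line that moves all thresholds, the stationary distribution is unique outside a set of packing dimension zero, and mixing is exponential outside a set of Hausdorff dimension zero. In the second statement, Hausdorff dimension cannot be replaced by packing dimension. Both statements fail for merely continuous scores. As a consequence, an arbitrarily small random bonus on each action makes the planner's policy mix, with constants that are uniform over models.

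## 1 Introduction

An agent in a Partially Observable MDP (POMDP) summarizes its history in a belief and acts on it. When all transition probabilities are positive, the belief forgets the past exponentially fast. One might expect the agent's behavior to do the same, especially if it keeps trying every action.

Russo, Metelli, and Restelli (2024) build on this expectation. Their OAS procedure estimates the transition model from the stationary distribution induced by a belief-based policy that gives every action probability at least $\iota$. Their Proposition 5.1 asserts that this distribution exists and is unique whenever the state chain is ergodic.

The difficulty is that a greedy policy is discontinuous. Two beliefs that are exponentially close can lie on opposite sides of a decision boundary. The next action then turns a tiny difference into a large one and records it in the belief again. How often this happens depends on the long-run law of the belief, which is the object we want to construct. This paper asks: **for which positions of the decision boundaries does the agent forget its past?**

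**Contributions.**

- For every POMDP with positive transitions and all Hölder scores, we prove uniqueness of the stationary distribution and exponential mixing outside very thin sets of thresholds (Theorem 5.1). The belief may be computed with a wrong transition model.
- Without a minimum action probability, we prove that there are generically finitely many ergodic stationary distributions, with exponential convergence up to a period (Theorem 5.2).
- For random thresholds, we obtain constants that are uniform over models and scores, and a $1/\sqrt n$ concentration bound for the OAS frequencies (Corollary 5.3).
- We construct two-state examples that show the limits of these results (Theorem 6.1). They also disprove Proposition 5.1 of Russo et al. (2024) as stated.

## 2 Related Works

**Ergodicity in POMDPs.** The long-run law of an uncontrolled filter is a classical subject (Kaijser 1975). Policies with a finite memory window and forced exploration can be treated as finite-order chains (see Kara 2025). Russo et al. (2025) extend OAS to deterministic belief-based policies, with bounds expressed through a contraction coefficient of the induced chains. We know of no earlier result giving generic mixing for discontinuous policies of the full belief.

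**Place-Dependent Probabilities.** The closed loop is an iterated function system whose probabilities depend on the current point. Positive Dini-continuous probabilities give uniqueness (Barnsley et al. 1988), which is the relevant theory for softmax policies. Continuity alone does not, as Stenflo (2001) showed by adapting Bramson and Kalikow (1993). For piecewise constant probabilities, Jaroszewska (2013) proves an existence result, and the survey of Ghosh and Marecek (2022, §8.3) lists discontinuous probabilities as a direction for future work.

The closest work is that of Ferreira, Gallo, and Paccaut (2020). They obtain uniqueness and mixing when the histories that fail to determine the next-step law are sufficiently improbable, or sufficiently few. In our setting the number of such histories can grow at a large exponential rate. Our main step is to prove that their probability is nevertheless exponentially small for generic thresholds.

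**Piecewise Contractions.** For deterministic maps, Gaivão (2022) and Gaivão and Pires (2024) prove generic periodicity by counting itineraries and showing that the attractor avoids the discontinuities. Our covering argument is related to theirs. Under forced exploration, however, every itinerary occurs, and the attractor can meet the boundary for a whole interval of thresholds.

Appendix A summarizes the comparison.

## 3 Preliminaries

**Partially Observable MDP.** The states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal O$ are finite sets of sizes $S\ge2$, $A$ and $O$. After action $a_t$ in state $s_t$, the agent sees $o_t\sim\mathbb O_{a_t}(\cdot|s_t)$ and earns $r(o_t)\in[0,1]$. The state then moves to $s_{t+1}\sim\mathbb T_{a_t}(\cdot|s_t)$.

**The Agent's Belief.** The agent knows $\mathbb O$ and holds a transition model $\widehat{\mathbb T}$, possibly different from $\mathbb T$. It sets $b_{t+1}=F_{a_t,o_t}(b_t)$, where

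$$F_{a,o}(b)(s')=\frac{\sum_s b(s)\,\mathbb O_a(o|s)\,\widehat{\mathbb T}_a(s'|s)}{\sum_s b(s)\,\mathbb O_a(o|s)}.$$

**The Closed Loop.** Under a belief-based policy $\pi$, the pair $z_t=(s_t,b_t)$ is a Markov chain. A *stationary distribution* is an invariant probability of this chain. We write $\mathbb P_z$ for the law started at $z$, and call $x_t=(a_t,o_t,s_{t+1})$ the *symbol* at time $t$. The OAS distributions $d_t^\pi(a,a',s,s')$ and $d_t^\pi(a,a',o,o')$ of consecutive action-state and action-observation pairs are marginals of the law of $(x_{t-1},x_t,x_{t+1})$.

## 4 Problem Formulation

Fix real-valued *tests* $f_1,\dots,f_H$ of the belief and a table $\Gamma:\{-,0,+\}^H\to\Delta(\mathcal A)$. For thresholds $\theta\in\mathbb R^H$, define

$$\pi_\theta(\cdot|b)=\Gamma\big(\operatorname{sign}(f_1(b)-\theta_1),\dots,\operatorname{sign}(f_H(b)-\theta_H)\big).$$

**Assumption 1 (Positive Transitions).** All entries of $\mathbb T$ and $\widehat{\mathbb T}$ are at least $\epsilon>0$.

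Every updated belief then lies in $\mathcal B_\epsilon=\{b:\min_s b(s)\ge\epsilon\}$, so we work on $\mathcal Z=\mathcal S\times\mathcal B_\epsilon$.

**Assumption 2 (Hölder Tests).** For some $L_0$ and $\beta\in(0,1]$, all tests satisfy $|f_j(b)-f_j(b')|\le L_0\|b-b'\|_1^\beta$ on $\mathcal B_\epsilon$.

No differentiability or transversality is required.

**Assumption 3 (Minimum Action Probability).** Every distribution in the table gives each action probability at least $\iota>0$.

The main example is the $\iota$-greedy policy for scores $Q(b,a)+\xi_a$. It gives probability $\iota$ to every action and the remaining mass to a maximizer, with a fixed rule for ties. Its tests are $Q(\cdot,a)-Q(\cdot,a')$ and its thresholds are $\xi_{a'}-\xi_a$, for $a\ne a'$.

The planning oracle of Russo et al. (2024) is of this form with $\xi=0$. Its scores are Lipschitz, and a bonus $\xi$ costs at most $\max_a\xi_a-\min_a\xi_a$ in planned average reward (Appendix F). Policies given by finitely many $\alpha$-vectors or by a belief grid are also covered.

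**Objective.** Let $\Theta\subseteq\mathbb R^H$ be an affine subspace on which no coordinate is constant, such as the set of all bonus differences. We want to bound the set of $\theta\in\Theta$ at which uniqueness or fast mixing fails. We write $\dim_{\rm H}$ and $\dim_{\rm P}$ for Hausdorff and packing dimension.

## 5 Ergodicity for Generic Thresholds

Our main result is the following. The proofs for this section are in Appendices C and D.

**Theorem 5.1.** *Let Assumptions 1–3 hold. There are sets $\mathcal E_1\subseteq\mathcal E_2\subseteq\mathbb R^H$, depending only on $\widehat{\mathbb T}$, $\mathbb O$ and the tests, such that for every $\Theta$ as above*

$$\dim_{\rm P}(\mathcal E_1\cap\Theta)\le\dim\Theta-1,\qquad \dim_{\rm H}(\mathcal E_2\cap\Theta)\le\dim\Theta-1,$$

*and the following hold.*

*(i) If $\theta\notin\mathcal E_1$, there is exactly one stationary distribution $\mu$. For every $k$, the law of $(x_t,\dots,x_{t+k})$ converges to its law under $\mu$, uniformly in the initial point.*

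*(ii) If $\theta\notin\mathcal E_2$, there are $C,c>0$ such that, for all $n$,*

$$\sup_{z\in\mathcal Z}\big\|\mathbb P_z\big((x_t)_{t\ge n}\in\cdot\big)-\mathbb P_\mu\big((x_t)_{t\ge n}\in\cdot\big)\big\|_{\rm TV}\le Ce^{-cn}.\tag{1}$$

On a line, both dimensions are zero. In general, uniqueness holds on a comeagre subset of $\Theta$ of full measure, and exponential mixing holds almost everywhere.

A deterministic policy can lock into different self-confirming actions, so uniqueness needs Assumption 3. Without that assumption, the closed loop still behaves like a finite Markov chain.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $\theta\notin\mathcal E_2$. Stationary distributions exist, and only finitely many are ergodic. Moreover, there is an integer $q\ge1$ such that, for every $k$ and $z$, the law of $(x_t,\dots,x_{t+k})$ under $\mathbb P_z$ approaches a $q$-periodic sequence. The convergence is exponential and uniform in $z$.*

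A learner changes its model and scores between episodes, so it needs constants that do not depend on them. Let $\widehat d_{A^2O^2}$ be the OAS empirical distribution of the $n/2$ non-overlapping tuples $(a,a',o,o')$ seen in $n$ steps. Let $d^\pi_{A^2O^2}$ be their stationary law.

**Corollary 5.3.** *Let Assumptions 1–3 hold. Draw $\theta$ so that each coordinate has density at most $K$. With probability at least $1-\eta$ over $\theta$, inequality (1) holds with constants depending only on $S,A,O,H,\epsilon,\iota,L_0,\beta,K,\eta$. For such $\theta$ and any initial point, with probability at least $1-\delta$,*

$$\big\|\widehat d_{A^2O^2}-d^\pi_{A^2O^2}\big\|_2\le C'\sqrt{\frac{\log(2/\delta)}{n}},$$

*where $C'$ depends only on the same quantities.*

For example, one may draw each $\xi_a$ once, independently and uniformly on $[0,1/K]$, and add it to the oracle's scores.

**Remark 1 (Structure of the Argument).** Under a fixed law, few thresholds have much probability nearby. The obstacle is that the closed-loop law moves with the threshold and might follow it. We therefore compare every closed loop with one universal coding measure. If any stationary process spends a positive fraction of its time on a boundary, the universal measure detects it, and this can happen only for very few thresholds. At all other thresholds, the closed loop agrees with a finite-order Markov chain except at sparse times. It is then dominated by the universal measure up to a subexponential factor.

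## 6 Exceptional Thresholds

We now show what can go wrong. Take $\mathcal A=\{-1,+1\}$ and a single test $f$. Let $\pi_\theta$ play $+1$ with probability $0.9$ if $f(b)\le\theta$, and with probability $0.1$ otherwise.

Say that $\theta$ has a *phase transition* if both of the following hold:

- there are two stationary distributions whose probabilities of playing $+1$ differ by more than $1/6$;
- from some initial belief, the averages $\frac1n\sum_{t<n}\mathbb P(a_t=+1)$ do not converge.

**Theorem 6.1.** *There is a POMDP with $S=A=2$, $O=4$, $\widehat{\mathbb T}=\mathbb T$, positive action-independent transitions and positive full-rank observation matrices, with these properties.*

*(i) For some continuous $f$, every $\theta\in[-1,1)$ has a phase transition.*

*(ii) For some $f\in C^\infty$, uncountably many $\theta$ have a phase transition.*

*(iii) For every sequence $\varepsilon_t\to0$, there are a Hölder $f$, two initial points $z^+,z^-$, and a comeagre set of $\theta\in[0,1]$ on which $\mathbb P_{z^+}(a_t=+1)-\mathbb P_{z^-}(a_t=+1)\ge\varepsilon_t$ for infinitely many $t$.*

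The proof is in Appendix E. By (i), Assumption 2 cannot be weakened to continuity. By (ii), dimension zero cannot be improved to countability. By (iii), $\mathcal E_2$ can have packing dimension one on a line, so the two dimensions in Theorem 5.1 reflect a real difference.

The policy in (ii) is $\iota$-greedy for the smooth scores $Mb^2+\theta$ and $Mb^2+f(b)$, which are convex for large $M$. The hidden state is an autonomous ergodic chain, yet $d_t^\pi(a,s)$ need not converge. This contradicts Proposition 5.1 of Russo et al. (2024). It does not by itself contradict their transition estimate or their regret bound.

## 7 Conclusions and Future Works

Forced exploration and a forgetful filter do not guarantee a unique stationary distribution. For Hölder scores they do so outside a very thin set of thresholds, and a small random bonus gives exponential mixing. Two questions remain open.

**Unperturbed Oracle.** Our results do not decide whether $\xi=0$ can be exceptional for the optimal scores of a revealing POMDP. The scores in Theorem 6.1 are not claimed to solve a Bellman equation.

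**Explicit Constants.** The constants in Corollary 5.3 come from a compactness argument. We do not know how they grow with $K$ and $1/\eta$.

## A Comparison with Related Works

| Work | Next-step law | Conclusion |
|---|---|---|
| Barnsley et al. (1988) | Positive, Dini-continuous | Uniqueness |
| Stenflo (2001) | Positive, continuous | An example of non-uniqueness |
| Ferreira et al. (2020) | Discontinuous, with rare or few long contexts | Uniqueness and mixing |
| Gaivão and Pires (2024) | Deterministic, e.g. affine maps on generic polyhedra | Asymptotic periodicity |
| This work | Random, switching on level sets of arbitrary Hölder tests | Generic uniqueness and exponential mixing, with sharp dimension bounds |

## B Notation

Let $\mathcal X$ be the set of symbols $(a,o,s')$ with $\mathbb O_a(o|\cdot)\not\equiv0$, and let $N=|\mathcal X|$. For $x=(a,o,s')$ and $z=(s,b)$, put

$$\Phi_x(z)=(s',F_{a,o}(b)),\qquad p_x(z)=\pi_\theta(a|b)\,\mathbb O_a(o|s)\,\mathbb T_a(s'|s).$$

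For a word $w$, the map $\Phi_w$ applies its letters in order, and $p_w(z)$ is the probability of emitting $w$ from $z$. Set $\mathcal Z_w=\Phi_w(\mathcal Z)$, so that $\mathcal Z_{uw}\subseteq\mathcal Z_w$. The Markov operator is $P\phi=\sum_xp_x\,\phi\circ\Phi_x$. We identify a set of words with the event that the sequence begins with one of them.

Appendix F shows that the beliefs in $\mathcal Z_w$ have $\ell_1$-diameter at most $4\log(1/\epsilon)\lambda^{|w|}$, where $\lambda=\frac{1-\epsilon}{1+\epsilon}$. Put $\gamma=\lambda^\beta$. Let $I^j_w$ be the closed interval obtained by enlarging the range of $f_j$ on $\mathcal Z_w$ by $\gamma^{|w|}$ on each side. With $L=L_0(4\log(1/\epsilon))^\beta+2$,

$$I^j_{uw}\subseteq I^j_w,\qquad |I^j_w|\le L\gamma^{|w|}.\tag{2}$$

Define the *undecided words* and their largest probability by

$$W_n^j(\theta_j)=\{w\in\mathcal X^n:\theta_j\in I_w^j\},\qquad W_n=\bigcup_jW_n^j(\theta_j),\qquad m_n=\sup_z\mathbb P_z(W_n).$$

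By convention the empty word is undecided. A suffix of an undecided word is undecided. If $w$ is not undecided, then the hidden state and all signs are constant on $\mathcal Z_w$. Hence **all points of $\mathcal Z_w$ have the same next-symbol law**.

A *rational Markov law* of order $k$ draws $k$ uniform symbols. It draws each later symbol from a positive rational distribution selected by the previous $k$. For each $N$, fix an enumeration $\mathbb Q_1,\mathbb Q_2,\dots$ of these laws over all orders, and let $\mathbb U=\sum_i2^{-i}\mathbb Q_i$. Such mixtures come from universal coding (Ryabko 1988). With $\log0=-\infty$, the exceptional sets are

$$\mathcal E_1=\Big\{\theta:\lim_n\tfrac1n\log\mathbb U(W_n)=0\Big\},\qquad \mathcal E_2=\Big\{\theta:\limsup_n\tfrac1n\log\mathbb U(W_n)=0\Big\}.$$

Finally, let $\kappa_k=\max_\nu\nu(W_k)$, where $\nu$ ranges over all stationary laws on $\mathcal X^{\mathbb N}$. This is an orbit capacity, a notion going back to Shub and Weiss (1991). It is non-increasing in $k$.

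## C Main Lemmas

The first two lemmas use no property of the intervals other than (2).

**Lemma C.1 (Size of the Exceptional Sets).** *The dimension bounds of Theorem 5.1 hold.*

*Proof.* Fix $\delta>0$. Values of $\theta_j$ more than $L\gamma^n$ apart have disjoint sets $W_n^j(\theta_j)$. The values with $\mathbb U(W_n^j(\theta_j))\ge e^{-\delta n}/H$ are therefore covered by $He^{\delta n}$ intervals of length $2L\gamma^n$.

Fix a bounded subset of $\Theta$, and let $Y_n$ be its part on which $\mathbb U(W_n)\ge e^{-\delta n}$. No coordinate is constant on $\Theta$, so $Y_n$ lies in $O(e^{\delta n})$ slabs of width $O(\gamma^n)$. It is thus covered by $O(\gamma^{-sn})$ balls of radius $\gamma^n$, where

$$s=\dim\Theta-1+\frac{\delta}{\log(1/\gamma)}.$$

It follows that $\limsup_nY_n$ has Hausdorff dimension at most $s$. Also, each $\bigcap_{n\ge n_0}Y_n$ has upper box dimension at most $s$, so $\liminf_nY_n$ has packing dimension at most $s$. These two sets contain the corresponding parts of $\mathcal E_2$ and $\mathcal E_1$. Let $\delta\to0$ and exhaust $\Theta$ by bounded sets. ∎

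**Lemma C.2 (Sparse Visits).** *If $\theta\notin\mathcal E_1$, then $\kappa_k\to0$.*

*Proof.* Suppose that $\kappa_k\ge\kappa>0$ for all $k$, with maximizers $\nu_k$. The suffix property and stationarity give $\nu_k(W_n)\ge\kappa$ for $n\le k$. A weak limit point $\nu$ is stationary and satisfies $\nu(W_n)\ge\kappa$ for all $n$.

Let $h$ be the entropy rate of $\nu$, and let $\delta>0$. The conditional entropies of $\nu$ decrease to $h$. So there are an order $k$ and positive rational transition probabilities $q$ with

$$\mathbb E_\nu\log\frac1{q(x_k|x_0\dots x_{k-1})}\le h+\delta.$$

Since $\mathbb U$ dominates a multiple of this Markov law,

$$\mathbb E_\nu\log\frac1{\mathbb U(x_0\dots x_{n-1})}\le n(h+\delta)+O(1).$$

The entropy of $n$ symbols under $\nu$ is at least $nh$. As $\delta$ is arbitrary, the $n$-symbol marginals satisfy $\mathrm{KL}_n(\nu\|\mathbb U)=o(n)$. Data processing on the event $W_n$ gives

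$$\kappa\log\frac1{\mathbb U(W_n)}-\log2\le\mathrm{KL}_n(\nu\|\mathbb U)=o(n).$$

Hence $\theta\in\mathcal E_1$. ∎

Given $k$, call a position in a word *unsettled* if it is among the first $k$ positions, or if the preceding $k$ symbols form an undecided word.

**Lemma C.3 (Domination).** *Suppose that $\kappa_k\le\kappa$, where $\kappa>0$. Every word $w$ of length $n$ has at most $k+N^k+\kappa n$ unsettled positions. Moreover,*

$$p_w(z)\le C_0N^{2\kappa n}\,\mathbb U(w)\quad\text{for all }z,$$

*where $C_0$ depends only on $N$, $k$ and $\kappa$.*

*Proof.* The successive length-$k$ windows of $w$ form a walk on $\mathcal X^k$. Remove cycles until at most $N^k$ vertices remain. A cycle of length $l$ defines a periodic sequence, and its uniformly random shift is stationary. So the cycle has at most $\kappa l$ vertices in $W_k$. This proves the count.

By compactness of the simplex, there is a finite set of positive rational distributions on $\mathcal X$ such that every distribution $p$ satisfies $p\le N^\kappa q$ for some member $q$. Fix such a set, containing the uniform distribution.

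Define an order-$k$ law $\mathbb Q$ as follows. After a window in $W_k$, it uses the uniform distribution. After any other window, the closed loop's next-symbol law $p$ is determined, and $\mathbb Q$ uses a member $q$ with $p\le N^\kappa q$. Comparing position by position gives

$$p_w(z)\le N^{k+N^k+2\kappa n}\,\mathbb Q(w).$$

The law $\mathbb Q$ belongs to a finite family depending only on $N$, $k$ and $\kappa$. Its weight in $\mathbb U$ is therefore bounded below in terms of these quantities. ∎

Lemmas C.2 and C.3 give the central estimate:

$$\theta\notin\mathcal E_1\quad\Longrightarrow\quad m_n\le e^{o(n)}\,\mathbb U(W_n).\tag{3}$$

Thus $m_n$ decays exponentially along a subsequence when $\theta\notin\mathcal E_1$. When $\theta\notin\mathcal E_2$, there are $D\ge1$ and $c>0$ with

$$m_n\le De^{-cn}\quad\text{for all }n\ge0.\tag{4}$$

**Lemma C.4 (Existence).** *If $\inf_nm_n=0$, a stationary distribution exists.*

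*Proof.* We follow the averaging argument of Ferreira et al. (2020). Let $\mu$ be a weak limit point of the time-averaged laws of $z_t$. At every time $t\ge n$, the open set $\{\min_j|f_j(b)-\theta_j|<\gamma^n\}$ has probability at most $m_n$, because membership forces the last $n$ symbols to be undecided. Hence $\mu$ gives no mass to the decision boundaries.

For continuous $\phi$, the function $P\phi$ is then bounded and $\mu$-almost everywhere continuous. Passing to the limit in the averages gives $\mu(P\phi)=\mu(\phi)$. ∎

## D Proofs of the Results in Section 5

### D.1 Proof of Theorem 5.1

The dimension bounds and existence follow from Lemma C.1, estimate (3) and Lemma C.4. We now couple two copies of the closed loop, in the manner of Bressaud et al. (1999). Two facts are used:

- After one independent step, the hidden states coincide with probability at least $\epsilon$.
- If $z$ and $z'$ have the same hidden state, then $p_x(z')\ge\iota\,p_x(z)$ for every $x$.

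A *maximal step* is a coupled step in which both copies emit $x$ with probability $\min\{p_x(z),p_x(z')\}$.

**Part (i).** Let $n\to\infty$ along a subsequence on which $m_n$ decays exponentially. A *block* consists of one independent step followed by $n$ maximal steps. It succeeds if these $n$ symbols agree.

Suppose the hidden states coincide after the first step. Along a common word, the two next-symbol laws are equal except at unsettled positions. Each unsettled position loses at most a factor $\iota$. Summing over words and using Lemmas C.2 and C.3, a block succeeds with probability at least

$$\alpha_n=\epsilon\,\sup_k\iota^{\,k+N^k+\kappa_kn}=e^{-o(n)}.$$

Run blocks until one succeeds, and use maximal steps afterwards. Put $M_n=(n+1)\lceil n/\alpha_n\rceil=e^{o(n)}$. The probability of no success by time $M_n$ is at most $e^{-n}$.

After a success, the first disagreement requires the last $n$ symbols of the first copy to be undecided. At any fixed time this has probability at most $m_n$. So for fixed $l$, the symbols agree at all times from $M_n-n$ to $M_n+l-1$, except with probability at most

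$$e^{-n}+(M_n+l)\,m_n\longrightarrow0.$$

Let $\phi$ be continuous, or equal to $p_w$ for some word $w$. We have shown that $\sup P^{M_n}\phi-\inf P^{M_n}\phi\to0$. The intervals $[\inf P^t\phi,\sup P^t\phi]$ are nested, so $P^t\phi$ converges uniformly to a constant. This constant equals $\mu(\phi)$ for every stationary $\mu$, which proves (i).

**Part (ii).** Assume (4). An *attempt* consists of one independent step, followed by maximal steps up to and including the first disagreement. Let $\tau$ be its duration. A disagreement after exactly $n$ common symbols requires that word to be undecided. So $\Pr(\tau=n+2)\le De^{-cn}$.

Choose $l\ge1$ with $\sum_{n\ge l}De^{-cn}\le1/2$. After the independent step, with probability at least $1/2$, the first copy emits no undecided prefix of length at least $l$. If the hidden states coincide, following such a sequence costs the second copy a factor of at most $\iota^l$. Hence $\Pr(\tau=\infty)\ge p:=\epsilon\iota^l/2$.

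For a small $c'>0$ depending only on $D$, $c$ and $p$, and from any pair of points,

$$\mathbb E[e^{c'\tau};\tau<\infty]\le1-p+\sum_{n\ge0}(e^{c'(n+2)}-1)De^{-cn}\le1-p/2.$$

Repeat attempts until one never ends, and let $\Sigma$ be the total duration of the finite ones. Then $\mathbb Ee^{c'\Sigma}\le\sum_{i\ge0}(1-p/2)^i=2/p$. The symbols agree at all times $t>\Sigma$. Starting the second copy from $\mu$ gives (1) with right-hand side $(2/p)e^{-c'n}$. ∎

### D.2 Proof of Theorem 5.2

Existence follows from Lemma C.4. Decrease $c$ in (4) so that $e^{c/2}\lambda\le1$. For bounded Borel $\phi:\mathcal Z\to\mathbb C$, let $\operatorname{osc}_w\phi$ be the diameter of $\phi(\mathcal Z_w)$, and define

$$v_n(\phi)=\sup_z\sum_{|w|=n}p_w(z)\operatorname{osc}_w\phi,\qquad\|\phi\|=\|\phi\|_\infty+\sup_{n\ge0}e^{cn/2}v_n(\phi).$$

The functions of finite norm form a Banach space $\mathcal L$. It contains all functions that are Lipschitz in the belief.

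**Step 1: nearby points have nearby futures.** Let $|u|=l$, $y_0=\Phi_u(z)$ and $y\in\mathcal Z_u$. Let $e_u(z)$ be the probability under $\mathbb P_{y_0}$ that $ux_0\dots x_{k-1}$ is undecided for some $k\ge0$. Maximal coupling and (4) give, for every $n$,

$$\sum_{|w|=n}|p_w(y)-p_w(y_0)|\le2e_u(z),\qquad\sum_{|u|=l}p_u(z)\,e_u(z)\le D'e^{-cl},\tag{5}$$

where $D'=D/(1-e^{-c})$. In particular, every $p_w$ belongs to $\mathcal L$.

**Step 2: finite-rank approximation.** Fix $z_*\in\mathcal Z$. Put $K_n\phi=\sum_{|w|=n}\phi(\Phi_wz_*)\,p_w$ and $R_n=P^n-K_n$. The operator $K_n$ is bounded and has finite rank, and $\|R_n\phi\|_\infty\le v_n(\phi)$. With $y$ and $y_0$ as above,

$$R_n\phi(y)-R_n\phi(y_0)=\sum_wp_w(y_0)\big[\phi(\Phi_wy)-\phi(\Phi_wy_0)\big]+\sum_w\big[p_w(y)-p_w(y_0)\big]\big[\phi(\Phi_wy)-\phi(\Phi_wz_*)\big].$$

In modulus, the first sum is at most $\sum_wp_w(y_0)\operatorname{osc}_{uw}\phi$. The second is at most $2v_n(\phi)$, and also at most $4e_u(z)\|\phi\|_\infty$. Averaging over $u$ and using (5),

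$$v_l(R_n\phi)\le2v_{l+n}(\phi)+2\min\{2v_n(\phi),\,4D'e^{-cl}\|\phi\|_\infty\}.$$

Bounding the minimum by the geometric mean gives $\|R_n\|=O(e^{-cn/4})$.

So $P$ is bounded on $\mathcal L$, with essential spectral radius at most $e^{-c/4}$ (Nussbaum 1970). This means that, outside any larger disc, its spectrum consists of finitely many eigenvalues of finite algebraic multiplicity. Since $\|P^n\phi\|_\infty\le\|\phi\|_\infty$, there are no eigenvalues outside the unit disc and no nontrivial Jordan blocks on the unit circle.

**Step 3: eigenvalues on the circle are roots of unity.** Let $P\phi=\zeta\phi$ with $|\zeta|=1$ and $\phi(z)\ne0$. Under $\mathbb P_z$, the bounded martingale $\zeta^{-t}\phi(z_t)$ converges to a limit $Y$ with nonzero mean.

Fix $k\ge1$. The map $\psi(re^{i\alpha})=re^{ik\alpha}$ is Lipschitz, so $g=\psi\circ\phi$ lies in $\mathcal L$. Also $\zeta^{-kt}g(z_t)\to\psi(Y)$ almost surely.

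Suppose that $\zeta^k$ is not an eigenvalue. Then $g=(\mathrm{Id}-\zeta^{-k}P)h$ for some $h\in\mathcal L$, so the Cesàro means of $\zeta^{-kt}P^tg$ tend uniformly to zero. This gives $\mathbb E_z[\psi(Y)\mid z_0,\dots,z_l]=0$ for every $l$. Hence $\psi(Y)=0$, which contradicts $\mathbb E_zY\neq0$. All powers of $\zeta$ are therefore eigenvalues, and $\zeta$ is a root of unity.

**Step 4: conclusion.** Let $q$ be a common multiple of the orders of these eigenvalues. Then $P^{qn}$ converges exponentially in norm to a finite-rank operator $\Pi$. Applying this to $P^ip_w$ for $0\le i<q$ proves the convergence claim.

Every stationary $\mu$ satisfies $\mu(\phi)=\mu(\Pi\phi)$ on $\mathcal L$, and Lipschitz functions determine measures. The stationary distributions thus span a finite-dimensional space. Distinct ergodic ones are mutually singular, so there are finitely many. ∎

### D.3 Proof of Corollary 5.3

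Choose $\kappa$ with $N^{2\kappa}=\gamma^{-1/4}$. Consider all systems $I=(I_w)$ of nonempty closed subintervals of $[0,L]$ that satisfy (2). They form a compact space under convergence of each endpoint. Up to translation, this space contains the system of every admissible test.

Write $\kappa_k^I(\vartheta)$ for the capacity of the single system $I$ at threshold $\vartheta$. A small change of $(I,\vartheta)$ cannot create a new undecided word of length $k$. So $\kappa_k^I(\vartheta)$ is upper semicontinuous, and by Fatou's lemma so is

$$I\longmapsto\operatorname{Leb}\{\vartheta:\kappa_k^I(\vartheta)\ge\kappa/H\}.$$

By Lemmas C.1 and C.2, these functions decrease to zero as $k\to\infty$. By Dini's theorem they do so uniformly. Choose $k$ so that the supremum is at most $\eta/(2HK)$. Capacity is subadditive over tests, so $\kappa_k\le\kappa$ with probability at least $1-\eta/2$.

By (2), $\mathbb E_\theta\,\mathbb U(W_n)\le HKL\gamma^n$ for $n\ge1$. By Markov's inequality, with probability at least $1-\eta/2$,

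$$\sum_{n\ge1}\gamma^{-n/2}\,\mathbb U(W_n)\le\frac{2HKL}{\eta(1-\sqrt\gamma)}.$$

On both events, Lemma C.3 gives $m_n\le D\gamma^{n/4}$, with $D$ depending only on the listed quantities. The constants in the proof of Theorem 5.1(ii) depend only on this bound, $\epsilon$ and $\iota$.

For the concentration bound, let $Y$ count the occurrences of one tuple. By (1), $\mathbb E_zY$ differs from its stationary value by at most $C/(1-e^{-c})$. Also by (1), the Doob martingale of $Y$ with respect to the symbols has increments at most $1+2C/(1-e^{-c})$. The Azuma–Hoeffding inequality and a union bound over the $A^2O^2$ tuples finish the proof. ∎

## E Proof of Theorem 6.1

We use majorities over growing windows, following Bramson and Kalikow (1993), and a Cantor coding of the past, following Stenflo (2001). The new feature is that the closed loop also reads the digits of its own threshold. This lets a single test work for many thresholds.

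### E.1 The POMDP

Let $\mathcal S=\{0,1\}$. Under either action, the state stays unchanged with probability $0.505$. The observation is $o=(u,y)\in\{0,1\}^2$, where $u$ is an independent fair coin. The reading $y$ equals the state with probability $0.6$, $0.7$, $0.8$ or $0.9$, according to the four values of $(a,u)$. Both observation matrices are positive and have rank two.

Identify a belief with its mass on state 1, so that $\mathcal B_\epsilon=[0.495,0.505]$. The eight updates are

$$b\longmapsto0.495+0.01\,\frac{pb}{pb+(1-p)(1-b)},\qquad p\in\{0.1,0.2,0.3,0.4,0.6,0.7,0.8,0.9\}.$$

The fraction equals $p$ at $b=1/2$ and has derivative in $[1/9,9]$. So the updates have derivatives in $[10^{-3},0.09]$, and their images are at least $10^{-4}$ apart.

Infinite histories of $(a,u,y)$ therefore correspond homeomorphically to the points of an invariant Cantor set $\Lambda$. Two histories that agree in exactly their last $n$ entries give beliefs at least $10^{-4-3n}$ apart. Any function of finitely many entries is locally constant on $\Lambda$, and extends to a $C^\infty$ function with the same supremum norm.

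Let $e_t$ be independent variables equal to $0,+1,-1$ with probabilities $0.8,0.1,0.1$. With $\operatorname{sgn}0=+1$, realize the policy as

$$a_t=\operatorname{sgn}(\theta-f(b_t))\ \text{ if }e_t=0,\qquad a_t=e_t\ \text{ otherwise}.$$

We call the i.i.d. sequence $(u_t,e_t)_{t\in\mathbb Z}$ the *input*.

### E.2 Parts (i) and (ii)

**The test.** For window lengths $n_j$ chosen below, put $R_0=0$ and $R_j=R_{j-1}+n_j+1$. Define *labels* and *votes* by

$$\ell_t=\inf\{j\ge1:u_{t-R_{j-1}-1}=0\},\qquad V_j(t)=\operatorname{sgn}\sum_{\tau=t-n_j}^{t-1}\mathbf 1\{\ell_\tau=j\}\,a_\tau.$$

Note that $\Pr(\ell_t=j)=2^{-j}$. Each function

$$\phi_i=\mathbf 1\{\ell\ge2i\}\,V_{2i-1}-2\cdot\mathbf 1\{\ell=2i\}\,V_{2i+2}$$

depends on finitely many past entries. Extend it smoothly, and set $f=\sum_{i\ge1}c_i\phi_i$ with weights $0<c_{i+1}\le c_i/2$. For (i), take $c_i=2^{-i}$, so that $f$ is continuous. For (ii), take $c_i\|\phi_i\|_{C^i}\le2^{-i}$, so that $f\in C^\infty$.

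Fix $\theta=\sum_ic_i\omega_i$, where $\omega_i\in\{\pm1\}$ equals $-1$ infinitely often. Since $\sum_{k>i}c_k\omega_k\in[-c_i,c_i)$,

$$\operatorname{sgn}\Big(\theta-\sum_{k<i}c_k\omega_k\Big)=\omega_i,\qquad\operatorname{sgn}\Big(\theta-\sum_{k\le i}c_k\omega_k\pm2c_i\Big)=\pm1.\tag{6}$$

The first identity shows that distinct sequences give distinct thresholds, so there are uncountably many. For $c_i=2^{-i}$ they fill $[-1,1)$. We show that each has a phase transition.

When $e_t=0$, the action is

$$a_t=\begin{cases}\operatorname{sgn}\big(\theta-\sum_{k<i}c_kV_{2k-1}(t)\big),&\ell_t=2i-1,\\[2pt]\operatorname{sgn}\big(\theta-\sum_{k\le i}c_kV_{2k-1}(t)+2c_iV_{2i+2}(t)\big),&\ell_t=2i.\end{cases}\tag{7}$$

Odd labels read a digit of $\theta$. Even labels copy the next even vote.

**Choice of windows.** Define events of the input recursively:

$$D_j(t)=\{e_t=0\}\cap\bigcap_{i<j,\ i\text{ odd}}G_i(t),\qquad G_j(t)=\Big\{\sum_{\tau=t-n_j}^{t-1}\mathbf 1\{\ell_\tau=j\}\big(2\cdot\mathbf 1_{D_j(\tau)}-1\big)>0\Big\}.$$

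The event $G_j(t)$ depends only on the input in $[t-R_j,t-1]$. We choose $n_j$ so that

$$\Pr(G_j(t)^c)\le\frac{100^{-j}}{2R_{j-1}+1}.\tag{8}$$

Suppose this has been done below $j$. For $i<j$, the event $G_i(t)$ involves at most $i$ of the coins that define $\{\ell_t=j\}$. Therefore

$$\Pr(D_j(t)\mid\ell_t=j)\ge\tfrac45-\sum_{i\ge1}2^i100^{-i}>\tfrac34.\tag{9}$$

The summands in $G_j$ are thus stationary, finitely dependent and of positive mean. By the law of large numbers, (8) holds for every large $n_j$.

We impose one more condition. Fix in advance a past coin sequence $(\bar u_\tau)_{\tau<0}$ containing every finite word infinitely often. Put $n_0=0$ and $t_k=kR_{k-1}$. For even $k$, take $n_k$ so large that

$$[t_k-n_k,\,-n_{k-2})\ \text{ contains more than }t_k+n_{k-2}\text{ times of label }k\text{ under }\bar u.\tag{10}$$

**Odd labels.** By (7) and increasing induction, each odd vote $V_j(t)$ is a function of the input in $[t-R_j,t-1]$. By (6) and the same induction, $G_{2i-1}(t)$ implies $V_{2i-1}(t)=\omega_i$. It follows that, for even $j$,

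$$\ell_t=j\text{ and }D_j(t)\quad\Longrightarrow\quad a_t=V_{j+2}(t).\tag{11}$$

**Two stationary solutions.** Fix a sign $\sigma$ and an even $k$, and impose $V_k\equiv\sigma$. Decreasing induction on the even labels then defines votes $V_j^{k,\sigma}$ for $j<k$, and actions $a_t^{k,\sigma}$ whenever $\ell_t<k$. Computing $a_t^{k,\sigma}$ involves only times in $[t-2R_{k-1},t]$.

For even $j$, let $\Omega_j$ be the event that $G_i(\tau)$ holds for all even $i\ge j$ and all $|\tau|\le R_{i-1}$. These events increase with $j$, and (8) gives $\Pr(\Omega_j^c)\le\sum_{i\ge j}100^{-i}$. Since $R_{i-1}+n_i\le R_{i+1}$, decreasing induction and (11) show that on $\Omega_j$,

$$V_i^{k,\sigma}(\tau)=\sigma\quad\text{for all even }i\in[j,k]\text{ and }|\tau|\le R_{i-1}.$$

Fix $t$, and take an even $j>|t|$. Every vote of index below $j$ at time $t$ is determined by the input and by $V_j^{k,\sigma}$ on $[-R_{j-1},R_{j-1}]$. So almost surely each vote and each action is eventually constant in $k$. The limit $(a_t^\sigma)$ is stationary, is adapted to the input, and obeys (7).

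Add an independent stationary hidden chain, generate the readings $y_t$, and let $b_t$ encode the past. The randomness at time $t$ is independent of the past, so this is a stationary trajectory of the closed loop.

The rule (7) is monotone in the even votes, so $a_t^+\ge a_t^-$. The inequality is strict at $t=0$ on $\{\ell_0=2\}\cap D_2(0)\cap\Omega_4$. By (9), this event has probability greater than $3/16-2\cdot100^{-4}>1/6$. This gives the two stationary distributions.

**Non-convergence.** For even $k$, put $\sigma_k=(-1)^{k/2}$. Start from the belief encoding the coins $\bar u$, arbitrary readings, and the actions $a_\tau=\sigma_k$ for $-n_k\le\tau<-n_{k-2}$. By (10), $V_k(t)=\sigma_k$ for all $0\le t\le t_k$, whatever happens from time zero on.

Hence $a_t=a_t^{k,\sigma_k}$ whenever $2R_{k-1}\le t\le t_k$ and $\ell_t<k$. For either sign $\sigma$, the probability that $\ell_t<k$ and $a_t^{k,\sigma}=a_t^\sigma$ does not depend on $t$ and tends to one with $k$. Also $2R_{k-1}/t_k\to0$. So the averages of $\mathbb P(a_t=+1)$ up to $t_k$ approach the two stationary values alternately. ∎

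### E.3 Part (iii)

The function $U=\sum_{i\ge1}2^{-i}u_{-i}$ of the history is Hölder on $\Lambda$, by the separation bound in E.1. Let $\psi$ be the Cantor function, which is Hölder. Let $J_1,J_2,\dots$ be the gaps on which it is constant. Its values $\vartheta_j$ on these gaps are dense in $[0,1]$.

Let $\chi_j\ge0$ be Lipschitz, supported in $J_j$, and equal to one on the middle half of $J_j$. Choose integers $t_j\ge j$ with $2^{-t_j}\le|J_j|/4$ and $\varepsilon_{t_j}\le|J_j|/5$. On $\Lambda$, define

$$f=\psi(U)-\sum_j\delta_j\,\chi_j(U)\,a_{-t_j-1}.$$

Take $\delta_j>0$ small enough that the series converges in the Hölder norm with the exponent of $\psi(U)$. Extend $f$ to a Hölder function on $\mathcal B_\epsilon$.

Let $z^\pm$ have beliefs encoding pasts with all coins zero and all actions $\pm1$. Drive both with the same input. The greedy action is non-decreasing in the past actions, so $a_t^+\ge a_t^-$ for all $t$.

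Suppose that $|\theta-\vartheta_j|<\delta_j$. At time $t_j$, the variable $U$ is uniform on the dyadic grid of mesh $2^{-t_j}$. It lies in the middle half of $J_j$ with probability at least $|J_j|/4$. On that event the greedy action equals $a_{-1}$. Therefore

$$\mathbb P_{z^+}(a_{t_j}=+1)-\mathbb P_{z^-}(a_{t_j}=+1)\ge\tfrac45\cdot\tfrac{|J_j|}4\ge\varepsilon_{t_j}.$$

The thresholds satisfying $|\theta-\vartheta_j|<\delta_j$ for infinitely many $j$ form a dense $G_\delta$ subset of $[0,1]$. ∎

## F Useful Results for Belief MDPs

Both facts in this section are standard. We include the arguments to fix the constants.

**Filter Contraction.** Let $d_{\rm Hil}(b,b')=\log\max_s\frac{b(s)}{b'(s)}+\log\max_s\frac{b'(s)}{b(s)}$ be Hilbert's projective metric. Birkhoff's theorem (1957) states that a linear map sending the open positive orthant into a subset of diameter $\Delta$ contracts this metric by the factor $\tanh(\Delta/4)$.

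Each unnormalized update maps into the cone over $\mathcal B_\epsilon$, whose diameter is at most $2\log(1/\epsilon)$. It therefore contracts by $\lambda=\frac{1-\epsilon}{1+\epsilon}$. On $\mathcal B_\epsilon$,

$$\tfrac12\|b-b'\|_1\le d_{\rm Hil}(b,b')\le\tfrac2\epsilon\|b-b'\|_1.$$

This gives the diameter bound used in Appendix B. It also shows that each update is $4/\epsilon$-Lipschitz.

**The Oracle's Scores.** We use the vanishing-discount method (see Platzman 1980). Let $V$ be the optimal discounted value in the model $\widehat{\mathbb T}$, over policies with minimum action probability $\iota$. It is nonnegative and convex on the simplex. Let $M$ be its maximum.

For any belief $b$ and any $b'\in\mathcal B_\epsilon$, we have $b'\ge\epsilon b$. Convexity then gives $V(b')\le\epsilon V(b)+(1-\epsilon)M$. The Bellman equation gives $M\le1+\sup_{\mathcal B_\epsilon}V$. Together these imply $M-V(b)\le1/\epsilon$.

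A segment in $\mathcal B_\epsilon$ can be prolonged by $\ell_1$-length $\epsilon$ inside the simplex. So convexity makes $V$ Lipschitz on $\mathcal B_\epsilon$ with constant $\epsilon^{-2}$. Letting the discount factor tend to one, the Arzelà–Ascoli theorem yields a gain $\widehat\rho$ and an $\epsilon^{-2}$-Lipschitz bias $v$ with

$$\widehat\rho+v(b)=\max_{q\in\Delta(\mathcal A),\ q\ge\iota}\ \sum_aq(a)\,Q(b,a),\qquad Q(b,a)=\sum_{s,o}b(s)\,\mathbb O_a(o|s)\big[r(o)+v(F_{a,o}(b))\big].$$

Thus $Q$ is Lipschitz with a constant depending only on $\epsilon$, and the maximum is attained by the $\iota$-greedy policy. Adding a bonus $\xi$ lowers the attained value by at most $\max_a\xi_a-\min_a\xi_a$ at every belief. Telescoping $v$ along a trajectory bounds the loss of average reward in the model $\widehat{\mathbb T}$ by the same amount.
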